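\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\def\cov{\mathop{\rm Cov}\nolimits}
\def\var{\mathop{\rm Var}\nolimits}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}

\begin{document}

\begin{center}
{\Large\bf Optimal sure independence screening for ultra-high dimensional additive models without moment conditions on the noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nonparametric correlation rank screening orders the covariates of an additive model by the squared covariance between the marginal regression function and the distribution function of the response. Kazemi, Shahsavani and Arashi stated uniform convergence and sure screening for this utility at level $n^{-\alpha}$, $\alpha<1/2$, with an exponent of order $(n^{1-2\alpha}/\log\log n)^{1/2}$. We give a new estimator of the same utility which tolerates independent additive noise with a completely arbitrary distribution. If the rest of the response has $q\ge2$ moments and the noise has tail index $\gamma\in[0,2]$, the exponents become $n^{1-\kappa\alpha}$ for uniform convergence and $n^{1-\kappa\alpha/2}$ for screening, where $\kappa=2+(2-\gamma)/(q-1)$. The case $\gamma=0$ places no restriction on the noise, and the estimator does not use $\gamma$. Matching lower bounds show that the exponents, the ranges of $\alpha$ and the orders of $\log p$ are optimal for every $q$ and $\gamma$. We also show that the earlier uniform bound fails for the original spline estimator.
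\end{abstract}

\section{Introduction}
When the covariates far outnumber the observations, a regression analysis usually begins by discarding most of them. We study this step for the additive model
\begin{equation}\label{model}
Y=\sum_{j=1}^p f_j(X_j)+e+\varepsilon,
\end{equation}
observed through $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$. The components $f_j(X_j)$ are centred and may be linear or nonlinear. The error $e$ satisfies $E(e|X)=0$ and may otherwise depend on $X$. The noise $\varepsilon$ is independent of $(X,e)$. Its distribution is unknown, and it need not have a mean, a density or a centre of symmetry. The usual additive model is the case $\varepsilon=0$.

Fan and Lv (2008) introduced sure independence screening. Fan et al.\ (2011) carried it over to additive models by ranking the marginal regression functions $m_j=E(Y|X_j)$ according to their norms. Their probability bounds were sharpened by Chang et al.\ (2016), using empirical likelihood, and by Han (2019), using general convex losses. Fan et al.\ (2011) and Chang et al.\ (2016) require exponentially decaying tails. Rank procedures, such as those of Li et al.\ (2012), Zhang et al.\ (2017) and Zhou and Zhu (2018), need no moments of $Y$, but their utilities do not involve $m_j$.

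Kazemi et al.\ (2017) combined the two approaches in nonparametric correlation rank screening (NCRS). Their utility is $r_j=\cov^2\{m_j(X_j),G(Y)\}$, where $G$ is the distribution function of $Y$. Their Theorem 1 states that a spline estimator has uniform error below $cn^{-\alpha}$ except with probability
\begin{equation}\label{old}
O\Big[p\exp\Big\{-\eta\big(n^{1-2\alpha}/\log\log n\big)^{1/2}\Big\}\Big],\qquad 0\le\alpha<1/2,
\end{equation}
and deduces sure screening with the same exponent. Their model has errors of finite variance, although their simulations include Cauchy errors.

Robust mean estimation does not cover such errors. When only a moment of order $\gamma\in(1,2)$ is bounded, the best exponent for estimating a mean to accuracy $t$ is $nt^{\gamma/(\gamma-1)}$ (Devroye et al., 2016), and for $\gamma\le1$ there is no rate at all. One has to use the independence of $\varepsilon$. The closest earlier work that we know in this respect is that of Diakonikolas et al.\ (2024), who call such noise oblivious. They estimate the difference between the means of two distributions of bounded variance, both convolved with the same noise. They assume that the noise has an atom, and their sample size is exponential in $1/t$.

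In this paper we determine the optimal form of the NCRS theorem for model (\ref{model}). Our estimator satisfies a Gaussian deviation bound in which the variance of the noise is replaced by a truncated variance. The constants do not depend on the noise distribution, not even on its scale. When $Y$ has bounded variance, the screening exponent rises from about $n^{1/2-\alpha}$ to $n^{1-\alpha}$ and the range of $\alpha$ doubles. With arbitrary noise, it is still at least $n^{1-2\alpha}$ throughout the original range $\alpha<1/2$.

Section 2 describes the procedure and its properties. Section 3 shows that they cannot be improved, and Section 4 gives examples. All proofs are in the Appendix.

\section{Screening Procedure}
Write $Y=S_j+\varepsilon_j$, where $\varepsilon_j$ is independent of $(X_j,S_j)$ and $ES_j=0$. In model (\ref{model}) one may take $\varepsilon_j=\varepsilon$, but the decomposition is allowed to depend on $j$. It is not known to the procedure. Put
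\[
m_j(x)=E(S_j|X_j=x),\qquad R_j=\cov\{m_j(X_j),G(Y)\},\qquad r_j=R_j^2 .
\]
If $Y$ is integrable, then $m_j=E(Y|X_j)-EY$, so $r_j$ is exactly the NCRS utility. In every case $m_j$ is determined by the law of $(X_j,Y)$. Indeed, for bounded $h$ the noise cancels from $E\{h(X_j)e^{itY}\}/Ee^{itY}$ near $t=0$, and the derivative of this ratio at zero is $iE\{h(X_j)m_j(X_j)\}$. The active set is
\[
\cA=\{j: F(y|X)\text{ depends on }X_j\},\qquad a_n=|\cA|.
\]

Fix $q\ge2$ and a tolerance $\lambda\in(0,1)$, and let
\[
T=\lambda^{-1/(q-1)},\qquad d=\lceil q\rceil-1,\qquad N=\lfloor n/2\rfloor .
\]
Split the data into two samples of size $N$, and mark the second by primes. For $w\in\mathbb R^N$ let $\|w\|_N^2=N^{-1}\sum_iw_i^2$, and let
\[
\mathcal W=\Big\{w\in[-2,2]^N:\ \sum_iw_i=0\Big\}.
\]
The estimator is built in two steps.

\medskip
\textbf{Step 1.} Let $\hat G$ be the empirical distribution function of the $Y_i'$, and let $\bar G$ be the average of the $\hat G(Y_i')$. For an interval $I$ put
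\[
\hat\Lambda_j(I)=\frac1N\sum_i\one_I(X'_{ij})\{\hat G(Y'_i)-\bar G\},\qquad
\hat\pi_j(I)=\frac1N\sum_i\one_I(X_{ij}).
\]
Let $\hat w^{(j)}$ minimize $\|w\|_N$ over all $w\in\mathcal W$ such that
\begin{equation}\label{bal}
\Big|\frac1N\sum_iw_i\one_I(X_{ij})-\hat\Lambda_j(I)\Big|\le\lambda\{\hat\pi_j(I)^{1/2}+\lambda\}\quad\text{for every interval }I.
\end{equation}
Set $\hat w^{(j)}=0$ if there is no such $w$. This is a quadratic program with $O(n^2)$ constraints. Balancing weights of small norm are used by Zubizarreta (2015) and Hirshberg and Wager (2021), and interval constraints of this form by Davies and Kovac (2001).

\medskip
\textbf{Step 2.} With these weights, the weighted average of the unobserved values of $S_j$, truncated at $T$, is close to $R_j$. To recover this average, let $K(y)=1/(1+e^{-y})$ and, for $w\in\mathcal W$, define
\[
\hat A(y)=\frac1N\sum_iw_iK(y+Y_i/T),\qquad \hat B(y)=\frac1N\sum_iK(y+Y_i/T).
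\]
We expand $\hat A$ in the derivatives of $\hat B$, in the manner of a Charlier series:
\begin{equation}\label{fit}
\hat b=\arg\min_{b\in\mathbb R^d}\Big\|\hat A-\sum_{l=1}^db_l\hat B^{(l)}\Big\|_\infty,\qquad \hat\theta(w)=T\hat b_1 .
\end{equation}
The problem is convex, and we take the minimizer of least Euclidean norm. Finally,
\[
\hat R_j=\hat\theta(\hat w^{(j)}),\qquad \hat r_j=\hat R_j^2,\qquad
\hat\cA=\{j:\hat r_j\ge cn^{-\alpha}\}.
\]

The noise enters our bounds only through the truncated variance
\[
\sigma^2(t)=1+\max_jE\min\{(\varepsilon_j-\varepsilon_j')^2,t^2\},
\]
where $\varepsilon'_j$ is an independent copy of $\varepsilon_j$. We use the following conditions.

\medskip
C1. For some $\xi\ge1$, $\max_jE|S_j|^q\le\xi$.

\medskip
C2. $\min_{j\in\cA}r_j\ge2cn^{-\alpha}$, where $c>0$ and $\alpha\ge0$.

\medskip
C3. For some $V\ge1$, each $m_j$ has a representation
\[
m_j(x)=m_{j0}+\int\varphi_j(u)\one_{I_{ju}}(x)\,du,\qquad \int|\varphi_j(u)|\,P(X_j\in I_{ju})^{1/2}du\le V,
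\]
with a constant $m_{j0}$ and a measurable family of intervals $I_{ju}$.

\medskip
C4. For some $\gamma\in[0,2]$ and $M\ge 1$, $\sigma^2(t)\le Mt^{2-\gamma}$ for all $t\ge1$.

\medskip
Condition C4 holds for every noise distribution with $\gamma=0$ and $M=2$. It holds with $\gamma>0$ if $E|\varepsilon_j|^\gamma$ is bounded, and for Student noise with $\gamma<2$ degrees of freedom.

Condition C3 quantifies smoothness, which Kazemi et al.\ (2017) assume only informally. It needs no density for $X_j$, and it holds in each of the following cases.
\begin{itemize}
\item The total variation of $m_j$ is bounded. Write $m_j$ as a difference of monotone functions and integrate over their level sets.
\item The function $m_j$ is locally absolutely continuous and $\int|m_j'|\min(F_j,1-F_j)^{1/2}$ is bounded, where $F_j$ is the distribution function of $X_j$. Integrate $m_j'$ from a median.
\item The covariate is bounded and $m_j$ is H\"older of order $s>1/2$, as in Fan et al.\ (2011). For $s\le1$, successive dyadic step approximations differ by $O(2^{-ls})$ on $2^l$ intervals, and $\sum P(X_j\in I)^{1/2}\le2^{l/2}$ over these intervals.
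\end{itemize}

\textbf{Theorem 1.} \emph{Under C1 and C3 there are positive constants $C_0,\eta,\lambda_0$, depending only on $q,\xi,V$, such that for all $n\ge2$, $\lambda\le\lambda_0$ and $j\le p$,}
\[
P\big(|\hat R_j-R_j|>C_0\lambda\big)\le C_0n^2\exp\Big\{-\frac{\eta\,n\lambda^2}{\sigma^2(\lambda^{-1/(q-1)})}\Big\}.
\]

To state the consequences for screening, put
\[
\kappa=2+\frac{2-\gamma}{q-1}\in[2,4],\qquad c'=\min\Big\{\lambda_0,\frac{\min(c,1)}{4C_0\xi}\Big\}.
\]

\textbf{Theorem 2.} \emph{Assume C1, C3 and C4. The following bounds hold with positive constants $C,\eta$ that depend only on $q,\xi,V,\gamma,M,c,\alpha$.}

\emph{(a) If $0\le\alpha<1/\kappa$ and $\lambda=c'n^{-\alpha}$, then}
\[
P\Big(\max_{j\le p}|\hat r_j-r_j|\ge cn^{-\alpha}\Big)\le Cp\exp(-\eta n^{1-\kappa\alpha}).
\]

\emph{(b) If $0\le\alpha<2/\kappa$, $\lambda=c'n^{-\alpha/2}$ and C2 holds, then}
\begin{align*}
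P(\cA\subseteq\hat\cA)&\ge1-Ca_n\exp(-\eta n^{1-\kappa\alpha/2}),\\
P\big(\hat\cA\subseteq\{j:r_j>cn^{-\alpha}/2\}\big)&\ge1-Cp\exp(-\eta n^{1-\kappa\alpha/2}).
\end{align*}

On the last event, $|\hat\cA|\le2c^{-1}n^\alpha\sum_jr_j$. If also
\begin{equation}\label{gap}
\max_{j\notin\cA}r_j\le cn^{-\alpha}/2,
\end{equation}
then $P(\hat\cA=\cA)\to1$ whenever $\log p=o(n^{1-\kappa\alpha/2})$. The tuning involves neither $\gamma$ nor $M$, so the procedure adapts to the noise.

The same method estimates the utility of Fan et al.\ (2011), provided that the scale of the noise is bounded.

\medskip
\textbf{Proposition 1.} \emph{Assume C1. Suppose that $m_j$ has total variation at most $V$ and that $P(|\varepsilon_j-\varepsilon'_j|\le V)\ge1/2$, where $V\ge1$. There are positive constants $C,\eta,\lambda_0$, depending only on $q,\xi,V$, and for each $\lambda\le\lambda_0$ an estimator $\hat u_j$, such that}
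\[
P\big(|\hat u_j-Em_j^2(X_j)|>C\lambda\big)\le Cn^4\exp\{-\eta n\lambda^2/\sigma^2(T)\}.
\]

For comparison, Theorem 1(i) of Fan et al.\ (2011) has an exponent of order at most $n\lambda^2d_n^{-5}$ at accuracy $\lambda$, where $d_n$ is the number of splines. It assumes a bounded regression function and errors with all exponential moments.

\section{Optimality}
Fix $q\ge2$ and $\gamma\in[0,2]$. Let $\mathcal P$ be the set of laws that follow (\ref{model}) and satisfy C1, C3 and C4 with $\xi=3^q$, $V=3$ and a sufficiently large $M=M(\gamma)$.

\medskip
\textbf{Theorem 3.} \emph{Let $c,\alpha>0$. There is a constant $C$ such that the following holds for all large $n$ and all $p\ge3$.}

\emph{(a) For any estimators $\tilde r_1,\dots,\tilde r_p$,}
\[
\sup_{P\in\mathcal P}P\Big(\max_j|\tilde r_j-r_j|\ge cn^{-\alpha}\Big)\ge
\max\Big\{\frac{\exp(-Cn^{1-\kappa\alpha})}4,\ 1-\frac{\exp(Cn^{1-\kappa\alpha})}{\sqrt{p-1}}\Big\}.
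\]

\emph{(b) For any screening rule $\tilde\cA$ and any $s\ge1$, some $P\in\mathcal P$ with $a_n=2$ satisfies C2, (\ref{gap}) and}
\[
P\big(\cA\subseteq\tilde\cA,\ |\tilde\cA|\le s\big)\le\Big(\frac s{p-1}\Big)^{1/2}\exp(Cn^{1-\kappa\alpha/2}).
\]

Thus, for $0<\alpha<2/\kappa$, the critical order of $\log p$ is $n^{1-\kappa\alpha/2}$. Under C2 and (\ref{gap}), our rule recovers $\cA$ exactly, with probability tending to one, when $\log p$ is below a small multiple of this order. Above a large multiple, no rule has the sure screening property over this class, even if it may keep $\sqrt p$ covariates. The ranges $\alpha<1/\kappa$ and $\alpha<2/\kappa$ in Theorem 2 cannot be extended either. For $\gamma>0$ the proof uses one fixed Student distribution, so knowledge of the noise distribution would not help.

The next result explains why the estimator had to be changed. Let $\check m_j$ be the least squares fit of the responses on a B-spline basis in $X_j$, and let $\hat G_n$ be their empirical distribution function. The estimator of Kazemi et al.\ (2017) is $\check r_j=\{n^{-1}\sum_i\check m_j(X_{ij})\hat G_n(Y_i)\}^2$.

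\medskip
\textbf{Proposition 2.} \emph{Let $p=1$, and let $Y$ be independent of $X_1$ and have the Student distribution with five degrees of freedom, so that $r_1=0$. There is $\eta>0$ such that $P(\check r_1\ge n^2)\ge\eta n^{-10}$ for all $n\ge2$. Hence the bound (\ref{old}) does not hold for $\check r_1$.}

\section{Examples}
In the first two examples we assume C3.

\medskip
\textbf{Example 1.} Suppose that $\var(Y)$ is bounded. Take $q=2$, $S_j=Y-EY$ and $\varepsilon_j=EY$. Then $\sigma^2\equiv1$ and $\kappa=2$, and no independence between errors and covariates is needed. Uniform convergence holds with exponent $n^{1-2\alpha}$ for $\alpha<1/2$. Sure screening holds with exponent $n^{1-\alpha}$ for $\alpha<1$.

\medskip
\textbf{Example 2.} Suppose that the covariates are independent and $e=0$. Take $S_j=f_j(X_j)$ and put all other components into $\varepsilon_j$. Then C1 with $q=2$ is the marginal condition $\max_jEm_j^2(X_j)\le\xi$ of Kazemi et al.\ (2017). Sure screening holds with exponent $n^{1-2\alpha}$ for all $\alpha<1/2$, whatever the noise distribution and the total variance of the other components. For dependent covariates the same conclusion holds when $\sum_jf_j(X_j)+e$ has bounded variance.

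\medskip
\textbf{Example 3.} Suppose that the covariates are jointly normal with standard marginals, that $e=0$, and that there is a fixed list of nonzero components whose derivatives grow at most polynomially. This covers the three screening simulations of Kazemi et al.\ (2017). Condition C1 holds for every $q$, and C3 holds because $m_j'$ also grows at most polynomially. For Cauchy noise $\kappa=2+1/(q-1)$, and for arbitrary noise $\kappa=2+2/(q-1)$. Taking $q$ large gives the exponents $n^{1-2\alpha-\delta}$ and $n^{1-\alpha-\delta}$ for any small $\delta>0$. Arbitrary noise therefore costs less than any power of $n$ relative to Example 1.

\section*{Discussion}
We have found the optimal exponents for estimating the NCRS utility and for screening under condition C2, over a scale that runs from finite variance to unrestricted noise. A doubly penalized fit, as in Kazemi et al.\ (2017), can follow the screening step, but we have not analysed it.

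For dependent covariates, C1 is stronger than a bound on $Em_j^2(X_j)$. The tuning uses $q$, $\xi$ and $V$, and we have made no numerical study. The lower bounds use both $e$ and $\varepsilon$, so faster rates may be possible in submodels such as that of independent covariates with $e=0$. For bounded $S_j$, we do not know whether the factor $n^{-\delta}$ of Example 3 can be replaced by a negative power of $\log n$.

\section*{Appendix}
Let $\bar U$ be the average of independent variables $U_1,\dots,U_N$. If $0\le U_i\le b$, Chernoff's bounds state that
\begin{equation}\label{ch}
\begin{aligned}
P(\bar U>2a)&\le e^{-Na/(3b)}&&\text{if }E\bar U\le a,\\
P(\bar U<a/2)&\le e^{-Na/(8b)}&&\text{if }E\bar U\ge a.
\end{aligned}
\end{equation}
If $|U_i-EU_i|\le b$ and the average variance is at most $v$, Bernstein's inequality gives $P(|\bar U-E\bar U|>t)\le2\exp\{-Nt^2/(2v+bt)\}$.

The first lemma is the reason why no condition on the noise is needed. It shows that the first coefficient in (\ref{fit}) is stable, however nearly collinear the higher derivatives of $\hat B$ may be. Write $D$ for differentiation, and $C_b^\infty$ for the functions on $\mathbb R$ that are bounded together with each derivative.

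\medskip
\textbf{Lemma 1.} \emph{If $f\in C_b^\infty$ is nonnegative and $P$ is a real polynomial of degree at most $k$, then $|P(0)|\,\|f\|_\infty\le2^{k/2}\|P(D)f\|_\infty$.}

\medskip
\textbf{Proof:} We may assume $P(0)=1$. Then $P$ is a product of factors $1+az$ and at most $k/2$ factors $\{(z+a)^2+\omega^2\}/(a^2+\omega^2)$, with $a$ real and $\omega>0$. For $h\in C_b^\infty$, integration by parts gives
\[
\int_0^\infty e^{-u}\,[(1+aD)h](y-au)\,du=h(y)
\]
and
\[
\int_0^{\pi/\omega}e^{au}\sin(\omega u)\,[\{(D+a)^2+\omega^2\}h](y+u)\,du
=\omega h(y)+\omega e^{a\pi/\omega}h(y+\pi/\omega).
\]
Both kernels are nonnegative. (The second is an exponential B-spline; see Unser and Blu, 2005.) Normalize each identity by its value at $h=1$. For each factor $P_i$ we obtain $\mathcal U_iP_i(D)=\mathcal V_i$, where $\mathcal U_i$ and $\mathcal V_i$ are convolutions with probability measures. The measure of $\mathcal V_i$ sits on one point for a linear factor and on two points for a quadratic factor.

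All these operators commute, so their products satisfy $\mathcal UP(D)=\mathcal V$, and the measure of $\mathcal V$ has an atom of mass at least $2^{-k/2}$. Since $f\ge0$,
\[
\|P(D)f\|_\infty\ge\|\mathcal Vf\|_\infty\ge2^{-k/2}\|f\|_\infty .\qquad\square
\]

\textbf{Lemma 2.} \emph{Let $(Z_i,U_i)$, $i\le N$, be independent copies of a real pair $(Z,U)$ with $|U|\le1$, and let $0<\delta\le1$. With probability at least $1-C\delta^{-4}e^{-\eta N\delta^2}$, where $C,\eta>0$ are absolute constants, every interval $I$ satisfies}
\[
\Big|\frac1N\sum_iU_i\one_I(Z_i)-E\{U\one_I(Z)\}\Big|\le\delta\{P(Z\in I)^{1/2}+\delta\}.
\]

\textbf{Proof:} On an enlarged probability space, $Z$ is a nondecreasing function of a uniform variable. We may therefore assume that $Z$ is uniform on $(0,1)$. Divide $(0,1)$ into $\lceil16/\delta^2\rceil$ equal cells. By Bernstein's inequality and (\ref{ch}), two statements hold with the required probability. The deviation is at most $\delta(|I|^{1/2}+\delta)/2$ for every union $I$ of consecutive cells, and every cell has empirical mass at most $\delta^2/8$. An arbitrary interval consists of such a union, possibly empty, and parts of at most two cells. These parts add at most $3\delta^2/8$. \hfill$\square$

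\medskip
Until the end of the proof of Proposition 1 we fix $j$, drop it from the notation, and write $Z=X_j$ and $Z_i=X_{ij}$. The symbols $S_i,\varepsilon_i$ now refer to the $i$th observation. Unless stated otherwise, $C$ and $\eta$ are positive constants that depend only on $q,\xi,V$ and may change from line to line. Put $\sigma^2=\sigma^2(T)$, and call an event \emph{negligible} if its probability is at most $Cn^2\exp(-\eta n\lambda^2/\sigma^2)$. We take $\lambda_0\le1/(4\xi)$. We also assume $n\lambda^2\ge1$, since otherwise the assertions are trivial. Note that $1\le T\le1/\lambda$.

Define
\[
\Psi(y)=EK(y+\varepsilon/T),\qquad Q=\|\Psi'\|_\infty\le1,\qquad
\tilde m(z)=E\{S\one(|S|\le T)|Z=z\}.
\]
The logistic function satisfies $|K''|\le K'$ and $|K^{(l)}|\le CK'$ for $1\le l\le d+1$. Hence
\begin{equation}\label{psi}
\|\Psi^{(l)}\|_\infty\le CQ\quad(1\le l\le d+1),\qquad \Psi'(y+u)\ge e^{-|u|}\Psi'(y).
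\end{equation}
Since $K'\ge K'(1)$ on $[-1,1]$, we also have
\begin{equation}\label{conc}
\sup_yP(|\varepsilon-y|\le T)\le Q/K'(1).
\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by $Z_1,\dots,Z_N$ and the primed sample.

\medskip
\textbf{Lemma 3.} \emph{Assume C1, and let $C_1\ge1$ be a constant with $Q\ge\lambda/C_1$. Let $w\in\mathcal W$ be $\mathcal F$-measurable with $\|w\|_N\le C_1Q$. Outside a negligible event,}
\[
\Big|\hat\theta(w)-\frac1N\sum_iw_i\tilde m(Z_i)\Big|\le C\lambda .
\]
\emph{Here the constants may also depend on $C_1$.}

\medskip
\textbf{Proof:} Put $\tau=Q\lambda/T=QT^{-q}$ and $v=E\min\{1,(\varepsilon-\varepsilon')^2/T^2\}$, so that $1+T^2v\le\sigma^2$. If $v\le1/2$, then $P(|\varepsilon-\varepsilon'|\le T)\ge1/2$. Then (\ref{conc}) gives $Q\ge K'(1)/2$, and $\tau\ge\eta\lambda^2$. If $v>1/2$, then $\sigma^2\ge T/2$, while $\tau\ge\lambda^2/(C_1T)$. In both cases
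\begin{equation}\label{tau}
\tau\ge\eta\lambda^2/\sigma^2 .
\end{equation}

\emph{The signal.} Let $u_i=S_i/T$ and $\bar u_i=u_i\one(|u_i|\le1)$. By C1, (\ref{ch}) and (\ref{tau}), outside a negligible event,
\begin{equation}\label{mom}
\frac1N\sum_i\min(|u_i|,1)^q\le2\xi T^{-q},\qquad
\frac1N\sum_{i:|u_i|>1}\min(1,Q|u_i|)\le2\xi\tau .
\end{equation}
By (\ref{ch}), the average of the $E(T^2\bar u_i^2|Z_i)$ is at most $2\xi$ except with probability $e^{-N/(3T^2)}\le e^{-N\lambda^2/3}$. Since $T\lambda\le1$, Bernstein's inequality given $\mathcal F$ then shows that, outside a negligible event,
\begin{equation}\label{lin}
\Big|\frac1N\sum_iw_i\{T\bar u_i-\tilde m(Z_i)\}\Big|\le\lambda .
\end{equation}
From now on we condition on $\mathcal F$ and on all $S_i$, and assume (\ref{mom}) and (\ref{lin}). The $\varepsilon_i$ remain independent copies of $\varepsilon$. The conditional means of $\hat A$ and $\hat B$ are
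\[
A(y)=\frac1N\sum_iw_i\Psi(y+u_i),\qquad B(y)=\frac1N\sum_i\Psi(y+u_i).
\]

\emph{The expansion.} For $0\le k\le d$ let
\[
\mu_k=\frac1{Nk!}\sum_iw_i\bar u_i^k,\qquad \nu_k=\frac1{Nk!}\sum_i\bar u_i^k,
\]
so that $\mu_0=0$ and $\nu_0=1$. Define $b_1,\dots,b_d$ recursively by $\mu_k=\sum_{l=1}^kb_l\nu_{k-l}$. In particular $b_1=\mu_1$. By (\ref{mom}) and H\"older's inequality,
\[
\frac1N\sum_i|\bar u_i|^k\le CT^{-\min(k,q)},\qquad 1\le k\le d+1.
\]
Since $d<q$ and $|\mu_k|\le\|w\|_N$, induction on $l$ gives $|b_l|\le C\min(T^{-l},Q)$.

For $0\le l\le d$, Taylor's theorem and (\ref{psi}) give
\[
\Big|\Psi^{(l)}(y+u_i)-\sum_{k=0}^{d-l}\Psi^{(l+k)}(y)\frac{\bar u_i^k}{k!}\Big|\le
\begin{cases}CQ|\bar u_i|^{d+1-l},&|u_i|\le1,\\ C\min(1,Q|u_i|),&|u_i|>1.\end{cases}
\]
Averaging over $i$ and using $q\le d+1$, we find
\[
\Big\|A-\sum_{k=1}^d\mu_k\Psi^{(k)}\Big\|_\infty\le C\tau,\qquad
\Big\|B^{(l)}-\sum_{k=0}^{d-l}\nu_k\Psi^{(l+k)}\Big\|_\infty\le C(QT^{l-d-1}+\tau)
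\]
for $1\le l\le d$. In $H=A-\sum_lb_lB^{(l)}$ the derivatives of $\Psi$ cancel, by the definition of the $b_l$. Hence $\|H\|_\infty\le C\tau$.

\emph{The stochastic error.} Let $h_i=w_iK-\sum_lb_lK^{(l)}$ and
\[
\hat H(y)=\hat A(y)-\sum_lb_l\hat B^{(l)}(y)=\frac1N\sum_ih_i(y+Y_i/T).
\]
Both $|h_i|$ and $|h_i'|$ are at most $C(|w_i|+Q)$. The variance of the $i$th term is therefore at most $C(w_i^2+Q^2)v$, and the average variance is at most $CQ^2v$. For fixed $y$, Bernstein's inequality gives
\[
P\{|\hat H(y)-H(y)|>\tau\}\le2\exp\Big(-\frac{\eta N\tau^2}{Q^2v+\tau}\Big)\le2\exp(-\eta n\lambda^2/\sigma^2),
\]
where we used $Q^2v/\tau^2=T^2v/\lambda^2$ and (\ref{tau}).

Let $J=\lceil1/\tau\rceil\le C\lambda^{-3}\le Cn^2$. Choose $-\infty=y_0<\dots<y_J=\infty$ with $B(y_k)=k/J$. The increment of $\hat B$ over a cell of this grid is an average of independent variables in $[0,1]$, and its mean is at most $\tau$. So, outside a negligible event, all these increments are at most $2\tau$ and $|\hat H(y_k)|\le C\tau$ for all $k$; note that $\hat H(\pm\infty)=0$. Since $|h_i'|\le CK'$, we have $|\hat H'|\le C\hat B'$. It follows that
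\begin{equation}\label{res}
\|\hat H\|_\infty\le C\tau .
\end{equation}

\emph{The first coefficient.} Let $y^*$ maximize $\Psi'$. By (\ref{mom}) and $\lambda\le1/(4\xi)$, at least half of the $u_i$ lie in $[-1,1]$. So (\ref{psi}) gives $B'(y^*)\ge Q/6$. By (\ref{ch}) and $Q\ge\tau$, we have $\|\hat B'\|_\infty\ge Q/12$ outside a negligible event.

The minimality of $\hat b$ and (\ref{res}) imply $\|\sum_l(\hat b_l-b_l)\hat B^{(l)}\|_\infty\le C\tau$. Apply Lemma 1 with $f=\hat B'$ and $P(z)=\sum_l(\hat b_l-b_l)z^{l-1}$. This gives $Q|\hat b_1-b_1|\le C\tau$, that is, $|\hat\theta(w)-T\mu_1|\le C\lambda$. Together with (\ref{lin}), this proves the lemma. \hfill$\square$

\medskip
\textbf{Proof of Theorem 1:} Let $g(z)=E\{G(Y)|Z=z\}-EG(Y)$ and $\|g\|^2=Eg^2(Z)$. Then $|g|\le1$ and $R=E\{m(Z)g(Z)\}$. The proof has three steps.

First, we show that widely spread noise makes $g$ small. By (\ref{conc}) and the independence of $S$ and $\varepsilon$,
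\[
|G(y)-G(y')|\le CQ(1+|y-y'|).
\]
The function $\Gamma(s)=EG(s+\varepsilon)$ satisfies the same bound, and $g(Z)=E\{\Gamma(S)|Z\}-E\Gamma(S)$. Therefore
\begin{equation}\label{gQ}
\|g\|^2\le\var\Gamma(S)=\tfrac12E\{\Gamma(S)-\Gamma(S')\}^2\le CQ^2 .
\end{equation}

Second, we study the weights. Put $\delta=\lambda/10$ and
\[
\pi(I)=P(Z\in I),\qquad \omega(I)=\pi(I)^{1/2}+\delta,\qquad \Lambda(I)=E\{g(Z)\one_I(Z)\}.
\]
Apply Lemma 2 to the pairs $(Z_i,1)$, $(Z_i,g(Z_i))$, $(Z_i',1)$, $(Z'_i,G(Y'_i)-EG(Y))$ and $(Y'_i,1)$, and discard the negligible exceptional events. For every $I$, the empirical frequency of $I$ in either sample is then at most $\min\{1,\omega(I)^2\}\le\omega(I)$. Solving the quadratic inequality $\pi\le\hat\pi+\delta\omega$ for $\pi^{1/2}$ gives
\begin{equation}\label{om}
\omega(I)\le\hat\pi(I)^{1/2}+3\delta .
\end{equation}
Also $\|\hat G-G\|_\infty\le2\delta$ and $|\bar G-EG(Y)|\le4\delta$, so
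\begin{equation}\label{Lam}
|\hat\Lambda(I)-\Lambda(I)|\le7\delta\,\omega(I).
\end{equation}

If $\|g\|\le\delta$, then $|\hat\Lambda(I)|\le8\delta\omega(I)$, and by (\ref{om}) the vector $w=0$ satisfies (\ref{bal}). In this case $\hat R=0$ and $|R|\le\xi\delta$, and we are done.

Suppose now that $\|g\|>\delta$. Let $\bar g$ be the average of the $g(Z_i)$, so that $|\bar g|\le2\delta$. The vector $w_i^0=g(Z_i)-\bar g$ lies in $\mathcal W$ and satisfies
\[
\Big|\frac1N\sum_iw_i^0\one_I(Z_i)-\Lambda(I)\Big|\le3\delta\,\omega(I).
\]
By (\ref{om}) and (\ref{Lam}) it satisfies (\ref{bal}). By minimality, (\ref{ch}) and (\ref{gQ}), outside a negligible event,
\[
\|\hat w\|_N^2\le\frac1N\sum_ig^2(Z_i)\le2\|g\|^2\le CQ^2 .
\]
Moreover, (\ref{gQ}) gives $Q\ge\lambda/C$. Lemma 3, applied to $\hat w\one(\|\hat w\|_N\le C_1Q)$ with $C_1$ large enough, shows that outside a negligible event
\begin{equation}\label{one}
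\Big|\hat R-\frac1N\sum_i\hat w_i\tilde m(Z_i)\Big|\le C\lambda .
\end{equation}

Third, we compare this weighted average with $R$. From (\ref{bal}) and (\ref{Lam}),
\begin{equation}\label{two}
\Big|\frac1N\sum_i\hat w_i\one_I(Z_i)-\Lambda(I)\Big|\le2\lambda\{\pi(I)^{1/2}+\lambda\}.
\end{equation}
Obtain $m^*$ from the representation in C3 by deleting the intervals with $\pi(I_u)<\lambda^2$. The constant term is at most $V$ in absolute value, because $Em(Z)=0$. Thus $\|m^*\|_\infty\le2V/\lambda$ and $E|m-m^*|(Z)\le V\lambda$. Integrate (\ref{two}) over the remaining intervals and use $\sum_i\hat w_i=0=Eg(Z)$. This gives
\begin{equation}\label{three}
\Big|\frac1N\sum_i\hat w_im^*(Z_i)-R\Big|\le4V\lambda+V\lambda .
\end{equation}
Finally, $E|\tilde m-m|(Z)\le\xi T^{1-q}=\xi\lambda$. So $|\tilde m-m^*|(Z)$ has mean at most $C\lambda$ and is bounded by $C/\lambda$. By (\ref{ch}), its sample average is at most $C\lambda$ outside a negligible event. Since $|\hat w_i|\le2$, the theorem follows from (\ref{one}) and (\ref{three}). \hfill$\square$

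\medskip
\textbf{Proof of Theorem 2:} By C4, $\lambda^2/\sigma^2(T)\ge\lambda^\kappa/M$. In both parts $n\lambda^\kappa$ is a constant times a positive power of $n$, so the factor $n^2$ in Theorem 1 can be absorbed into the constants. Suppose that $|\hat R_j-R_j|\le C_0\lambda$.

In (a), $|R_j|\le\xi$ and $C_0\lambda\le1$ give $|\hat r_j-r_j|\le3\xi C_0\lambda<cn^{-\alpha}$.

In (b), $C_0\lambda\le(cn^{-\alpha})^{1/2}/4$. Since $\sqrt2-1/4>1>1/\sqrt2+1/4$, the index $j$ is kept if $r_j\ge2cn^{-\alpha}$ and is discarded if $r_j\le cn^{-\alpha}/2$. Union bounds over $\cA$ and over $\{1,\dots,p\}$ finish the proof. \hfill$\square$

\medskip
\textbf{Proof of Proposition 1:} Take $\lambda_0$ so small that $T\ge V$. Then $Q\ge K'(1)/2$ by (\ref{conc}), so Lemma 3 applies to every $\mathcal F$-measurable $w\in\mathcal W$. We have $|m|\le V$. By (\ref{ch}), as at the end of the proof of Theorem 1, we may replace $\tilde m$ by $m$ in that lemma. The same is true with the two samples interchanged.

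For each interval $I$, let $\Lambda^*(I)$ be the output of Step 2 on the primed sample, with the centred values of $\one_I(Z_i')$ as weights. At most $N^2+1$ weight vectors occur, and they are determined by the $Z_i'$. Lemmas 3 and 2 give
\[
\sup_I|\Lambda^*(I)-E\{m(Z)\one_I(Z)\}|\le C\lambda
\]
outside a union of $O(n^2)$ negligible events. Let $w^*$ minimize
\[
\sup_I\Big|\frac VN\sum_iw_i\one_I(Z_i)-\Lambda^*(I)\Big|
\]
over $\mathcal W$, and put $\hat u=V\hat\theta(w^*)$. By Lemma 2, the centred values of $m(Z_i)/V$ make this criterion at most $C\lambda$. Hence $VN^{-1}\sum_iw_i^*\one_I(Z_i)$ is within $C\lambda$ of $E\{m(Z)\one_I(Z)\}$ for every $I$.

The function $m$ is a constant plus a signed mixture of indicators of half-lines, of total mass at most $V$. Integration shows that $VN^{-1}\sum_iw_i^*m(Z_i)$ is within $C\lambda$ of $Em^2(Z)$. Lemma 3, applied to $w^*$, completes the proof. \hfill$\square$

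\medskip
\textbf{Proof of Theorem 3:} In this proof the constants depend on $q,\gamma,c,\alpha$. Let $\theta=\theta_n\to0$ be chosen below. Put $T=\theta^{-1/(q-1)}$ if $\gamma<2$, and let $T$ be a large constant if $\gamma=2$. Put $\rho=2\theta/T$.

Let the density $f$ of $\varepsilon$ be Student $t_\gamma$ if $0<\gamma<2$, and Student $t_5$ if $\gamma=2$. If $\gamma=0$, let it be the equal mixture of the centred Cauchy densities with scales $1$ and $T$. In each case C4 holds, $f$ is symmetric and unimodal, and
\begin{equation}\label{f}
f(y/2)\le Cf(y),\qquad \sup_{|u|\le1}f(y+u)\le Cf(y),\qquad Tf(2T)\ge\eta T^{-\gamma}.
\end{equation}

Let $X_1$ be a uniform random sign. For $k\ge2$ let $X_k=X_1\zeta_k$, where the $\zeta_k$ are random signs with mean $1/2$. Let $U$ be uniform on $[0,T]$ with probability $\rho$ and zero otherwise, so that $EU=\theta$. In part (a) let $W=1$. In part (b) let $W$ equal $2a$ with probability $1/3$ and $-a$ with probability $2/3$, for a small fixed $a\in(0,1/2]$. The variables $X_1,\zeta_2,\dots,\zeta_p,U,W,\varepsilon$ are independent. Define
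\[
P_0:\ Y=WX_1+\varepsilon,\qquad\qquad P_j:\ Y=WX_1+UX_j+\varepsilon\quad(2\le j\le p).
\]
Under $P_j$, the variable $S=WX_1+UX_j$ has conditional mean $(EW)X_1+\theta X_j$, so (\ref{model}) holds. For large $n$ we have $EU^q\le2\theta T^{q-1}\le2$, which gives C1. Also $m_k(x)=\mu_kx$ on $\{-1,1\}$, with $\mu_k=E(SX_k)\in[0,2]$, which gives C3. Thus $P_j\in\mathcal P$.

\emph{The divergences.} Given $X$, the density $p_0$ of $Y$ under $P_0$ is within constant factors of $f$. Under $P_j$ the density is $(1-\rho)p_0+\rho\bar p_j$, where $\bar p_j(y)=T^{-1}\int_0^Tp_0(y-uX_j)\,du$. We have $\bar p_j\le1/T$ everywhere. By (\ref{f}), $\bar p_j(y)\le Cf(y)$ for $|y|\ge2T$. Hence
\[
\int\bar p_j^2/p_0\le\frac C{Tf(2T)}+C\le CT^\gamma .
\]
The density under $P_3$ is at least $p_0/2$, and $\rho^2T^\gamma=4\theta^\kappa$. It follows that
\begin{equation}\label{chi}
\chi^2(P_j,P_0)\le C\theta^\kappa,\qquad \mathrm{KL}(P_2,P_3)\le\chi^2(P_2,P_3)\le C\theta^\kappa .
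\end{equation}
For a rule $\tilde\cA$, let $E_j=\{j\in\tilde\cA,\ |\tilde\cA|\le s\}$. Then $\sum_jP_0^n(E_j)\le s$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{id}
\min_{j\ge2}P_j^n(E_j)\le\frac1{p-1}\sum_{j\ge2}\big\{e^{Cn\theta^\kappa}P_0^n(E_j)\big\}^{1/2}
\le\Big(\frac{se^{Cn\theta^\kappa}}{p-1}\Big)^{1/2}.
\end{equation}

\emph{The utilities.} We have $R_k=\mu_kg_k$, where $g_k=E\{X_k\one(Y'\le Y)\}$ and primes denote independent copies. Let $H(x)=P(\varepsilon'-\varepsilon\le x)-1/2$, an odd function. Under $P_0$,
\[
g_1=EH(W-W'X_1X_1')=\tfrac12EH(W+W')=:\beta,\qquad g_k=\beta/2\quad(k\ge2).
\]
Under $P_j$ each $g_k$ changes by at most $2\rho$, because $U=U'=0$ with probability at least $1-2\rho$.

For a fixed Student density, $H$ is smooth and strictly increasing, and $H'''(0)=-\int(f')^2<0$. In (a), therefore, $\beta=H(2)/2>0$. In (b), $E(W+W')=0$ and $E(W+W')^3=4a^3$, so $\beta=H'''(0)a^3/3+O(a^4)\ne0$ for small $a$. When $\gamma=0$, the function $H$ converges on $[-2,2]$ to one quarter of the corresponding function for the standard Cauchy density. In all cases, $\beta$ tends to a limit $\beta_0\ne0$ that does not depend on the choice of $\theta_n$. When $\gamma=2$ we take $T=2000/|\beta_0|$.

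For large $n$ we now have $\rho\le\theta|\beta_0|/1000$ and, under every $P_j$,
\[
g_1/\beta_0\ge0.99,\qquad 0.49\le g_k/\beta_0\le0.51\quad(k\ge2).
\]

\emph{Part (a).} Under $P_j$, $\mu_j=1/2+\theta$ and $\mu_k=1/2+\theta/4$ for $k\notin\{1,j\}$. For such $k$,
\[
R_j-R_k\ge\tfrac34\theta g_j-4\rho\ge\theta\beta_0/3,\qquad R_j+R_k\ge\beta_0/3 .
\]
Take $\theta=18cn^{-\alpha}/\beta_0^2$, so that $r_j-r_k\ge2cn^{-\alpha}$. If all estimation errors are below $cn^{-\alpha}$, then $j$ is the unique maximizer of $\tilde r_k$ over $k\ge2$. The second bound in (a) now follows from (\ref{id}) with $s=1$. The first follows from (\ref{chi}) and the Bretagnolle--Huber inequality (see Tsybakov, 2009), by which every event $E$ satisfies
\[
P_2^n(E)+P_3^n(E^c)\ge\tfrac12\exp\{-n\mathrm{KL}(P_2,P_3)\}.
\]

\emph{Part (b).} Under $P_j$, the conditional law of $Y$ depends on $X$ only through $(X_1,X_j)$. It determines the conditional cumulants of $S$, since the characteristic function of $\varepsilon$ is nonzero near the origin. The first cumulant depends on $X_j$ and the third on $X_1$, so $\cA=\{1,j\}$.

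Now $\mu_1=\theta/2$, $\mu_j=\theta$, and $\mu_k=\theta/4$ for the other $k$. Hence $|R_1|$ and $|R_j|$ are at least $0.49\,\theta|\beta_0|$, while the other $|R_k|$ are at most $0.13\,\theta|\beta_0|$. With $\theta=3(cn^{-\alpha})^{1/2}/|\beta_0|$, both C2 and (\ref{gap}) hold, and (\ref{id}) gives the assertion. \hfill$\square$

\medskip
\textbf{Proof of Proposition 2:} Let $\Pi$ be the projection matrix of the spline fit. It depends only on the covariate values and preserves constants. Put $z=\Pi(\hat G_n(Y_1),\dots,\hat G_n(Y_n))^T$. Then $\check r_1=(n^{-1}\sum_iz_iY_i)^2$ and $\sum_iz_i^2\le n$.

Let $k$ be the index of the largest response. Given the covariate values and $k$, we have $\hat G_n(Y_k)=1$, and every other $\hat G_n(Y_i)$ has mean $1/2$. The conditional mean of $z_k$ is therefore $(1+\Pi_{kk})/2\ge1/2$. Since $z_k\le\sqrt n$, it follows that $P(z_k\ge1/4)\ge1/(4\sqrt n)$.

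The order statistics of the responses are independent of their ranks and of the covariate values. With probability at least $\eta n^{-9}$, the largest response exceeds $8n^2$ and all the others lie in $[-n,n]$. On the intersection of the two events,
\[
\sum_iz_iY_i\ge2n^2-n\sum_i|z_i|\ge n^2,
\]
so that $\check r_1\ge n^2$. \hfill$\square$

\section*{References}
\begin{description}\small
\item Chang, J., Tang, C. Y. and Wu, Y. (2016). Local independence feature screening for nonparametric and semiparametric models by marginal empirical likelihood. \emph{Ann. Statist.} 44, 515--539.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\item Diakonikolas, I., Karmalkar, S., Park, J. and Tzamos, C. (2024). First order stochastic optimization with oblivious noise. arXiv:2408.02090.
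\item Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. \emph{J. Amer. Statist. Assoc.} 106, 544--557.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.
\item Han, X. (2019). Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data. \emph{Ann. Statist.} 47, 1995--2022.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Kazemi, M., Shahsavani, D. and Arashi, M. (2017). A sure independence screening procedure for ultra-high dimensional partially linear additive models. arXiv:1708.08604.
\item Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. \emph{Ann. Statist.} 40, 1846--1877.
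\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Unser, M. and Blu, T. (2005). Cardinal exponential splines: Part I. \emph{IEEE Trans. Signal Process.} 53, 1425--1438.
\item Zhang, J., Liu, Y. and Wu, Y. (2017). Correlation rank screening for ultrahigh-dimensional survival data. \emph{Comput. Statist. Data Anal.} 108, 121--132.
\item Zhou, Y. and Zhu, L. (2018). Model-free feature screening for ultrahigh dimensional data through a modified Blum--Kiefer--Rosenblatt correlation. \emph{Statist. Sinica} 28, 1351--1370.
\item Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.
\end{description}

\end{document}
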